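# On Learning Elementary Formal Systems without Parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Sakakibara's theorem that $k$-bounded extended simple formal systems can be learned in polynomial time from equivalence queries and predicate provable queries. Our learner never parses a counter-example, builds a derivation, or searches one for an error. It asks the teacher about the substrings of the counter-example, and the answers alone determine which axioms it adds or removes. One lemma, applied in both directions, shows that positive and negative counter-examples each bring progress.

## 1 Introduction

We study the exact learning of a formal language from a teacher who also answers questions about the auxiliary symbols used to define it. Angluin [1] showed that $k$-bounded context-free grammars can be learned from such a teacher in polynomial time. Sakakibara [6, Theorem 17] carried this result beyond the context-free languages, to the $k$-bounded *extended simple formal systems*, a subclass of Smullyan's elementary formal systems [10]. Sakamoto, Hirata and Arimura [7] later extended it to bounded hereditary systems.

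These algorithms handle a negative counter-example by Shapiro's method [8]: derive it from the current hypothesis, then trace the derivation back to a faulty rule. In [6] this takes a bottom-up parser with a completeness proof, a representation of derivations by directed acyclic graphs with a size bound, and a recursive diagnosis procedure. The parser and the diagnosis each need a time analysis, and positive counter-examples need a separate argument.

In this paper we prove the same theorem with none of these components. We observe that if two systems disagree on a string $w$, then an axiom of the system that accepts $w$ is violated in the other system, and the violation involves only substrings of $w$. The learner can therefore find faulty axioms by looking up the teacher's answers on those substrings. With the two systems exchanged, the same observation shows that a positive counter-example supplies a missing axiom.

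Several ingredients are borrowed. The loop that adds and removes axioms, the generation of candidates by factorization, and the count of iterations come from [1, 6]. Our Lemma 1 is a local form of Shapiro's principle that a false conclusion comes from a false clause, and it rests on the substring property called *heredity* in [5]. Testing rules against a table of answers about substrings is standard in distributional learning [3, 4, 9], where it serves for identification in the limit with unknown nonterminals. Adding or removing a whole set determined by one example resembles the learning of disjunctions in Blum's infinite attribute model [2]. Our contribution is only the shorter proof that results from combining these ideas.

## 2 Preliminaries

Let $\Sigma$, $V$ and $D$ be disjoint finite sets of *terminal symbols*, *variables* and monadic *predicates*. A *term* is a string over $\Sigma\cup V$. Substrings are contiguous and may be empty. An *atom* is an expression $Q(t)$, where $Q\in D$ and $t$ is a term. A *formula* is an expression

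$$A\leftarrow A_1\&\cdots\&A_r\qquad(r\ge0),$$

in which the *conclusion* $A$ and the *premises* $A_i$ are atoms. An expression with no variables is *ground*. A *substitution* $\theta$ replaces each variable by a term, possibly empty, and $F\theta$ denotes its result on $F$.

An *elementary formal system* is a quadruple $E=(D,V,\Sigma,M)$, where $M$ is a finite set of formulas, its *axioms*. The formulas *provable from* $E$ are generated as follows.

1. Every axiom is provable.
2. If $F$ is provable, so is $F\theta$ for every substitution $\theta$.
3. If $A\leftarrow A_1\&\cdots\&A_r$ and $A_r\leftarrow$ are provable, so is $A\leftarrow A_1\&\cdots\&A_{r-1}$.

We write $E\vdash A$, and call the atom $A$ provable from $E$, when the formula $A\leftarrow$ is provable. For $P\in D$ we put $L(E,P)=\{w\in\Sigma^*\mid E\vdash P(w)\}$. Two systems $E$ and $E'$ are *$P$-equivalent* if $L(E,P)=L(E',P)$.

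## 3 Extended Simple Formal Systems

### 3.1 Bounded Systems

By a *clause* we mean a formula

$$Q(t)\leftarrow Q_1(z_1)\&\cdots\&Q_r(z_r),$$

where $z_1,\ldots,z_r$ are variables, repetitions allowed, and the set of variables in $t$ is exactly $\{z_1,\ldots,z_r\}$. The clause is *$k$-bounded* if $r\le k$ and $t$ has at most $k$ occurrences of variables. The number of terminal symbols in $t$ is unrestricted. An *extended simple formal system* (ESFS) is a system whose axioms are clauses, and it is *$k$-bounded* if they all are.

### 3.2 Correctness on a String

Let $w\in\Sigma^*$. A *$w$-instance* of a formula $F$ is a ground formula $F\theta$ in which the term of the conclusion is a substring of $w$. We call $F$ *incorrect for $E$ on $w$* if it has a $w$-instance whose premises are all provable from $E$ and whose conclusion is not. Otherwise $F$ is *correct for $E$ on $w$*. By using rule 2, and then rule 3 once for each premise, we see that

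$$\text{every axiom of }E\text{ is correct for }E\text{ on every string.}\tag{$*$}$$

**Lemma 1** *Let $E$ and $E'$ be ESFSs with the same terminal symbols and predicates. If $w\in L(E,P)-L(E',P)$, then some axiom of $E$ is incorrect for $E'$ on $w$.*

*Proof.* In a clause, the term of each premise is a substring of the term of the conclusion. Rules 2 and 3 preserve this property, so every formula provable from $E$ has it.

Let "correct" mean correct for $E'$ on $w$, and suppose that all axioms of $E$ are correct. We show by induction that all formulas provable from $E$ are correct.

Rule 2 preserves correctness, since a $w$-instance of $F\theta$ is also one of $F$.

For rule 3, let $G$ be obtained from the correct formulas $F=(A\leftarrow A_1\&\cdots\&A_r)$ and $A_r\leftarrow$. Take a $w$-instance $G\theta$ whose premises are provable from $E'$. The term of $A_r$ is a substring of the term of $A$, so $A_r\theta\leftarrow$ and $F\theta$ are $w$-instances too. The correctness of $A_r\leftarrow$ gives $E'\vdash A_r\theta$, and the correctness of $F$ then gives $E'\vdash A\theta$. Hence $G$ is correct.

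In particular $P(w)\leftarrow$ is correct. It is a $w$-instance of itself, so $E'\vdash P(w)$, a contradiction. Q.E.D.

## 4 The Learning Algorithm

Fix an integer $k\ge0$. The target is a $k$-bounded ESFS $E_U=(D,V,\Sigma,M_U)$ with a distinguished predicate $P$. As in [6], the learner is given $k$, $D$, $\Sigma$ and $P$, and must find an ESFS that is $P$-equivalent to $E_U$. The *size* of $E_U$ is $|D|+|\Sigma|+|M_U|$ plus the total length of the terms in the conclusions of its axioms.

Each axiom has at most $k$ variables, so we may take $V=\{x_1,\ldots,x_k\}$. Indeed, renaming the variables of an axiom leaves its $w$-instances unchanged, so by $(*)$ and Lemma 1 it changes none of the languages $L(E_U,Q)$.

### 4.1 Types of Queries

The queries are those of [6]. In a *predicate provable query*, the learner names a ground atom $Q(y)$ and is told whether $E_U\vdash Q(y)$. The special case $Q=P$ is a *membership query*.

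In an *equivalence query*, the learner names an ESFS $E$. The teacher either confirms that $E$ is $P$-equivalent to $E_U$ or returns a *counter-example*, a string in exactly one of $L(E_U,P)$ and $L(E,P)$. The counter-example is *positive* if it lies in $L(E_U,P)$ and *negative* otherwise.

### 4.2 The Learning Algorithm for ESFSs

For $w\in\Sigma^*$ we define two sets of clauses over $D$, $V$ and $\Sigma$:

$$\begin{aligned}
C(w)&=\{F\mid F\text{ is a }k\text{-bounded clause that has a }w\text{-instance}\},\\
R(w)&=\{F\mid F\text{ is a }k\text{-bounded clause that is incorrect for }E_U\text{ on }w\}.
\end{aligned}$$

Neither set depends on the learner's hypothesis. Figure 1 shows the whole algorithm.

```
M := the empty set;
while the equivalence query on E = (D, V, Σ, M) returns a counter-example w do
    ask whether Q(y) is provable, for every Q in D and every substring y of w;
    if the answer for P(w) is yes then M := M ∪ C(w)
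                                  else M := M − R(w);
output E.
```

Figure 1: The learning algorithm

### 4.3 Candidate Axioms

A single enumeration yields both sets. Put

$$b(n)=(k+1)^k\,(n+1)^{2k+2}\,|D|\,(k|D|+1)^k .$$

**Lemma 2** *The set $C(w)$ has at most $b(|w|)$ clauses, each with a term of length at most $|w|+k$ in its conclusion. Given the answers to the queries about the substrings of $w$, both $C(w)$ and $R(w)$ can be computed in time polynomial in $|D|$ and $|w|$.*

*Proof.* Write the conclusion of a $k$-bounded clause $F$ as $Q(u_0z_1u_1\cdots z_ju_j)$, where $j\le k$, $u_i\in\Sigma^*$ and $z_i\in V$. A $w$-instance $F\theta$ gives a factorization

$$w=\alpha\,u_0v_1u_1\cdots v_ju_j\,\beta,\qquad v_i=z_i\theta,$$

which proves the bound on the length. The pair $(F,F\theta)$ is determined by

- the sequence $z_1,\ldots,z_j$, with at most $(k+1)^k$ choices;
- the $2j+2$ cut points of the factorization, with at most $(|w|+1)^{2k+2}$ choices;
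- the predicate $Q$ and the list of premises of $F$, with at most $|D|(k|D|+1)^k$ choices.

Run through these at most $b(|w|)$ choices. Keep those in which the premises use exactly the variables $z_1,\ldots,z_j$, and $v_i=v_l$ whenever $z_i=z_l$. This lists exactly the clauses of $C(w)$, each with all its $w$-instances.

Every term in a listed instance is a substring of $w$, so every atom in it has been queried. The set $R(w)$ consists of the clauses with a listed instance whose premises were all answered *yes* and whose conclusion was answered *no*. Q.E.D.

### 4.4 Correctness and Time Complexity

**Theorem 3** (Sakakibara [6, Theorem 17]) *For every fixed $k$ and every $k$-bounded ESFS $E_U$, the algorithm of Figure 1 outputs an ESFS $P$-equivalent to $E_U$. It uses only equivalence and predicate provable queries, and its running time is polynomial in the size of $E_U$ and the length of the longest counter-example.*

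*Proof.* Every hypothesis $E$ is a $k$-bounded ESFS, and the algorithm halts only when $E$ is $P$-equivalent to $E_U$. Consider an iteration with counter-example $w$.

(a) If $w$ is positive, Lemma 1 gives an axiom of $E_U$ that is incorrect for $E$ on $w$. It has a $w$-instance, so it lies in $C(w)$, and by $(*)$ it is not in $M$. Thus $M$ gains an axiom of $E_U$.

(b) If $w$ is negative, Lemma 1 gives an axiom of $E$ that is incorrect for $E_U$ on $w$. It lies in $R(w)$, so $M$ loses a clause. By $(*)$, $M$ loses no axiom of $E_U$.

Now take any finite initial part of the run. Let $n$ be the length of the longest counter-example in it, and let $m=|M_U|$. Since axioms of $E_U$ are never lost, case (a) occurs at most $m$ times. By Lemma 2 there are then at most $m\,b(n)$ insertions into $M$, counting repeated insertions of the same clause. Hence $|M|\le m\,b(n)$ throughout, and case (b) occurs at most $m\,b(n)$ times.

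The run is finite, because case (a) occurs finitely often and every other iteration shrinks the finite set $M$. It therefore has at most $m+m\,b(n)$ iterations. Each iteration writes out one hypothesis, asks at most $|D|(n+1)^2$ predicate provable queries, computes $C(w)$ or $R(w)$, and forms one union or difference. By Lemma 2 and the bound on $|M|$, this takes time polynomial in $m$, $|D|$, $|\Sigma|$ and $n$. Q.E.D.

When $D=\{P\}$, every predicate provable query is a membership query, and we recover Corollary 18 of [6].

**Corollary 4** *For fixed $k$, the $k$-bounded ESFSs with one predicate can be learned from equivalence and membership queries in time polynomial in the size of the target and the length of the longest counter-example.*

## 5 Concluding Remarks

We have derived Sakakibara's theorem directly from the definition of provability, using one induction, one enumeration and one count. The proof does not need the fact that provability in an ESFS is decidable. Empty strings, repeated variables and circular axioms such as $Q(x)\leftarrow Q(x)$ need no special treatment.

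The algorithm makes at most $1+m+m\,b(n)$ equivalence queries, where $b(n)=O(|D|^{k+1}(n+1)^{2k+2})$. This is the same order as the bound in [6]. The price of omitting the parser is that the learner always asks about all substrings of a counter-example, at a cost of up to $|D|(n+1)^2$ queries. The diagnosis procedure of [6] asks at most $k$ queries per level of a derivation graph with at most $|D|(n+1)^2$ nodes, and so it asks fewer when that graph is shallow.
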